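# Layer-Wise Gradient Normalization: A Provable Exponential Speedup for Training Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing the stochastic gradient separately in each layer was proposed as a remedy for vanishing gradients. We prove that it can reduce the training time of a plain nonlinear network from exponential to polynomial in the depth. We consider tanh perceptrons of depth $L$ and any width at least two, with trained biases and a small Gaussian initialization, on balanced and orthogonally separable data. The block-normalized method with step sizes proportional to the layer norms attains a constant margin on the whole distribution in $\tilde O(L^2)$ mini-batch steps. In contrast, methods that multiply the whole gradient by one scalar stay at a constant predictor for a time exponential in $L$, under a stability condition on the output bias. These include SGD, gradient clipping and global normalization. For networks of width one, we also prove a polynomial bound for a constant step size. It covers the logistic sigmoid and hidden weights of any scale, so gradients may vanish or explode.

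## 1 Introduction

First-order methods train a neural network using derivatives passed backward through its layers. Each layer multiplies these derivatives by a matrix, so the gradients of the first and last layers can differ by a factor exponential in the depth (Bengio et al., 1994). A step size that suits one end of the network then fails at the other.

Yu et al. (2017) addressed this with the block-normalized gradient method, which divides the gradient of each layer by its own norm. In their experiments, normalization made an 18-layer sigmoid perceptron trainable where the unnormalized method stalled. Their variant $\mathrm{NG}_{\mathrm{adap}}$, which also multiplies by the norm of the layer, gave their best CIFAR results. They proved convergence for a convex problem and left the non-convex case open.

A rate of convergence to stationary points would not explain these experiments. In the networks studied here, the population gradient is already exponentially small at initialization. The question is whether normalization takes the network from that point to a small loss in time polynomial in the depth, and whether it matters that the normalization is done by layer.

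In this paper, we answer both questions affirmatively on a class of nonlinear problems. Theorem 1 shows that $\mathrm{NG}_{\mathrm{adap}}$ trains deep tanh networks in $\tilde O(L^2)$ steps. We analyze the discrete stochastic algorithm with all layers updated at every step, and we use no overparameterization, skip connections or injected noise. Theorem 2 gives an exponential lower bound on the same problem for scalar step sizes, however adaptively they are chosen. Theorem 3 treats the constant step size on networks of width one.

The proofs identify the mechanism. A layer whose input carries almost no information receives normalized updates that are almost pure noise, and these average out. A layer whose input separates the classes receives consistent updates and grows until its output separates them too. End-to-end training therefore switches the layers on one at a time, from the input upward. With a scalar step size, the output bias dominates the update, and its oscillation shrinks the weights that connect the output to the rest of the network.

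Section 2 discusses earlier work, Section 3 defines the algorithms, and Section 4 states the results. Section 5 concludes, and the appendix contains all proofs.

## 2 Related Work

Normalized gradient descent has guarantees for quasi-convex objectives (Hazan et al., 2015). Block-wise normalization also appears in Gulcehre et al. (2017), and $\mathrm{NG}_{\mathrm{adap}}$ is the basic update of LARS (You et al., 2017). You et al. (2020) proved that such methods find approximate stationary points of smooth non-convex functions. The closest result in spirit is that of Orvieto et al. (2021), who show that an RMSprop flow quickly leaves the plateau of a linear chain with equal weights.

Exponential lower bounds in the depth are known for gradient descent on linear chains (Shamir, 2019) and narrow linear networks (Hu et al., 2020). Shamir suggested adaptive step sizes as a possible way around them. Those arguments use the smallness of the entire gradient, which global normalization removes. Our lower bound allows the iterate to move a constant distance at every step. The shrinkage behind it is related to stochastic collapse (Chen et al., 2023) and implicit gradient regularization (Barrett and Dherin, 2021). Our change of variables is a discrete analogue of the one of Doss (1977) and Sussmann (1978).

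The polynomial-time guarantees of Allen-Zhu et al. (2019) and Du and Hu (2019) use a width that grows with the depth and an initialization at which gradients do not vanish. The recent results of Tikhomirov (2026) and Tsipory et al. (2026) hold at a fixed depth. Daniely (2026) and Ren et al. (2026) learn much richer targets than ours, but train one layer at a time by design. We know of no earlier polynomial bound for end-to-end training of narrow nonlinear networks from a random initialization with exponentially vanishing gradients.

Our data condition is a quantitative form of orthogonal separability (Phuong and Lampert, 2021), and our margin estimates are of perceptron type. Tikhomirov (2026) also uses the initial backward vector as a fixed reference direction. Learning from the bottom layer upward was described for feedback alignment by Refinetti et al. (2021).

## 3 Algorithm Framework

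We write $|\cdot|$ for the Euclidean or Frobenius norm and $\tilde h=(h,1)$. Inequalities between vectors or matrices are entrywise. The network has $L\ge3$ layers, input dimension $d$, hidden width $m$ and one output:
$$h_0=x,\qquad z_i=W_ih_{i-1}+b_i,\qquad h_i=\sigma(z_i),\qquad f(x)=z_L .$$
The $i$th block is $\theta^i=[W_i\ \ b_i]$. We minimize $\mathbb E\,\ell(yf(x))$, where $y\in\{\pm1\}$ and $\ell$ is the logistic or the hinge loss. Let $\rho=-\ell'$, so that $\rho(s)=1/(1+e^s)$ or $\rho(s)=\mathbf 1\{s<1\}$.

Backpropagation computes $\delta_L=1$ and $\delta_i=D_iW_{i+1}^\top\delta_{i+1}$, where $D_i=\operatorname{diag}\sigma'(z_i)$. On a mini-batch of size $n$, the negative gradient of block $i$ is
$$G^i=\frac1n\sum_{u=1}^n\rho\big(y_uf(x_u)\big)\,\delta_i(x_u)\,\big(y_u\tilde h_{i-1}(x_u)\big)^\top . \tag{1}$$

> **Algorithm 1** (block-normalized gradient descent; Yu et al., 2017). For $t=0,1,\dots$:
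> 1. Draw $n$ independent examples and compute $G^1(t),\dots,G^L(t)$.
> 2. For every $i$, set $\theta^i(t+1)=\theta^i(t)+\tau^i_t\,G^i(t)/|G^i(t)|$. A block with zero gradient is unchanged.

We compare three step-size rules.

* **NG:** $\tau_t^i=\eta$.
* **$\mathrm{NG}_{\mathrm{adap}}$:** $\tau_t^i=\alpha\min\{|\theta^i(t)|,\Gamma\}$. The original rule has $\Gamma=\infty$. With a finite cap, the weights grow at most linearly in $t$.
* **Scalar rules:** $\tau^i_t=\kappa_t|G^i(t)|$, that is, $\theta(t+1)=\theta(t)+\kappa_tG(t)$. The number $\kappa_t\ge0$ may depend on anything. This includes SGD with any schedule, clipping by the global norm, and normalization with a single block.

## 4 Main Results

**Basic setup.** The labels are balanced, $\Pr(y=1)=1/2$, and the data lie in a set $\mathcal S$. The distribution may be an empirical one. The activation is $\tanh$ unless stated otherwise.

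**Assumption 1.** There are $R\ge1$ and $\gamma\in(0,1/4]$ such that $|\tilde x|\le R$ and $yy'\langle\tilde x,\tilde x'\rangle\ge\gamma R^2$ for all $(x,y),(x',y')\in\mathcal S$.

For example, two clusters with $|yx-v|\le|v|/4$ and $|v|\ge4$ satisfy this with $\gamma=1/5$. A linear model learns such data easily, so any difficulty comes from the depth.

### 4.1 Multi Layer Perceptrons with Layer-Wise Normalization

Initialize $b_i=0$ and $W_i=\varepsilon\Xi_i$, where the matrices $\Xi_i$ have independent standard Gaussian entries.

**Theorem 1.** *Suppose Assumption 1 holds, $m\ge2$, $n$ is odd and $\beta\in(0,1)$. Put $\omega=\sqrt{m/\gamma}$, and let $P$ and $\varepsilon$ satisfy*
$$P\ge\frac{100L^2(m+d)nR}{\gamma\beta},\qquad e^{-P}\le\varepsilon\le P^{-100\omega}.$$
*Let $H=10L\log(1/\varepsilon)/\gamma$. Run $\mathrm{NG}_{\mathrm{adap}}$ with $0<\alpha\le1/(2H\log(2L/\beta))$ and $\Gamma\in[P^2,\infty]$, and put $T=\lfloor H/\alpha\rfloor$. With probability at least $1-\beta$, for all $t\ge T$ and all $(x,y)\in\mathcal S$,*
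$$y f_t(x)\ \ge\ \min\Big\{\Gamma,\ \tfrac18(1+\alpha/4)^{N_t}\Big\},$$
*where $N_t$ counts the iterations in $[T,t)$ whose mini-batch has positive loss.*

At the largest allowed $\alpha$,
$$T\le 200\,\gamma^{-2}L^2\log^2(1/\varepsilon)\log(2L/\beta).$$
For the logistic loss, $N_t=t-T$. For the hinge loss, at most $9/\alpha$ mini-batches after time $T$ have positive loss.

**Remark.** Every sufficiently small $\varepsilon$ is covered by some $P$. For fixed $m$ and $\gamma$, the scale $\varepsilon$ can be inverse polynomial in $L$. With the smallest $P$ and the largest $\varepsilon$, the bound is $T=\tilde O(mL^2/\gamma^3)$. The proof also gives the order of learning: when layer $i$ switches on, every layer above it still has norm at most $P^{-50}$.

### 4.2 Multi Layer Perceptrons with a Scalar Step Size

The next result is deterministic. Let $\bar\rho_t\le1$ be the average of $\rho(y_uf(x_u))$ over the $t$th mini-batch.

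**Theorem 2.** *For every $K\ge1$ there are constants $C_K$ and $\varepsilon_K>0$, independent of $L,m,d,n,R$, with the following property. Suppose $\max_i|\theta^i(0)|\le\varepsilon_0$, where $0<\varepsilon_0\le\varepsilon_K$, and put $r=C_K\varepsilon_0$. Run any scalar rule on any sequence of mini-batches with $|x|\le R$. Suppose that*
$$|b_L(t+1)-b_L(t)|\le1\quad\text{and}\quad|b_L(t+1)|\le K\qquad(t<T), \tag{2}$$
*and that $\sum_{t<T}\kappa_t\bar\rho_t\le r^{3-L}/R$. Then*
$$\sup_{|x|\le R}|f_T(x)-f_T(0)|\le Rr^L,\qquad\text{and hence}\qquad \mathbb E\,\ell(yf_T(x))\ge\ell(0)-Rr^L .$$
*For the hinge loss with $K=3$ and $Rr^L\le1/2$, the second condition in (2) can be omitted.*

Condition (2) says that the output bias neither jumps nor diverges. In Theorem 1, $\mathrm{NG}_{\mathrm{adap}}$ satisfies it with $K=3$ until it attains margin $1/8$. For $n=1$ we have $\kappa_t\bar\rho_t=|b_L(t+1)-b_L(t)|\le1$, so the sum in Theorem 2 is at most $T$. This gives a direct comparison.

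**Corollary.** *Fix $m\ge2,d,R,\gamma,\beta$, and take the hinge loss and $n=1$. In Theorem 1, take the smallest $P$ and the largest $\varepsilon$ and $\alpha$. For all large $L$, both of the following hold with probability at least $1-\beta$.*

1. *$\mathrm{NG}_{\mathrm{adap}}$ has positive loss on only $O(L^2\log^3L)$ examples in its entire run.*
2. *From the same initialization, every scalar rule whose updates have norm at most one has expected loss at least $1-\varepsilon^{L/4}$ for the first $\varepsilon^{-L/4}=L^{\Omega(L)}$ steps.*

*Proof.* The first claim is Theorem 1. The event used in its proof gives $|\theta^i(0)|\le\varepsilon P$. Apply Theorem 2 with $\varepsilon_0=\varepsilon P$. For large $L$ we have $r\le\sqrt\varepsilon$ and $R\le\varepsilon^{-1/2}$. Hence $Rr^L\le\varepsilon^{L/4}$ and $r^{3-L}/R\ge\varepsilon^{-L/4}$. ∎

### 4.3 Sigmoid Chains with a Constant Step Size

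At width one we can use the rule NG, hidden weights of any scale, and a weaker data condition.

**Assumption 2.** The vector $v=\mathbb E[y\tilde x/|\tilde x|]$ satisfies $y\langle v,\tilde x\rangle\ge\gamma|\tilde x|$ on $\mathcal S$, for some $\gamma>0$.

Assumption 1 implies Assumption 2. The latter also holds, with $\gamma=1/(2N)$, for any balanced labeling of $N$ equally likely points whose vectors $\tilde x$ have pairwise cosines at most $1/(2N)$ in absolute value.

**Theorem 3.** *Let $m=n=1$, let $\sigma$ be $\tanh$ or the logistic sigmoid, and use the logistic loss. Suppose Assumption 2 holds. Suppose that, for some $0<a\le1\le A$, the initial parameters satisfy*
$$|W_i|\ge a\ \text{ and }\ |\theta^i|\le A\quad(i\ge2),\qquad|\langle\theta^1,\tilde x\rangle|\le\gamma a|\tilde x|/8\quad\text{on }\mathcal S.$$
*Let $H\ge1$ satisfy $H\ge140(L+1/\gamma)(A+\log(16H))$. Run NG with $0<\eta\le\beta\gamma^2a^2/(64LH)$, where $\beta\in(0,1)$. With probability at least $1-\beta$, we have $yf_t(x)\ge\log(16H)$ on $\mathcal S$ whenever $H/2\le\eta t\le H$.*

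For example, start the first layer and the biases at zero, and take the other weights standard Gaussian. With probability $1-O(\beta)$ we may use $a=\beta/L$ and $A=O(\sqrt{\log(L/\beta)})$. For fixed $\gamma$ and $\beta$, this gives $\tilde O(L^5)$ steps. The theorem also covers a tanh chain with $W_i=2$ for $i\ge2$, whose initial gradient is exponentially large.

## 5 Conclusion

We have proved that layer-wise normalization trains deep nonlinear networks in polynomial time on problems where stable scalar step-size rules need exponential time. Global normalization is one of those rules, so the gain comes from the division into blocks.

The results have limits. They assume balanced, linearly separable data and exact arithmetic. Theorem 1 needs an odd batch size and a small initialization, whose exponent depends on the width. The lower bound does not cover momentum or coordinate-wise methods such as Adam. Wide logistic-sigmoid networks at standard initialization, which are closest to the experiment of Yu et al., remain open.

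## Appendix

### A. Proof of Theorem 1

In this section, put
$$\nu=P^{-10},\qquad r=P^{-15},\qquad\varepsilon_1=\varepsilon P^{80\omega+2}.$$
Since $\omega\ge\sqrt8$, we have $\varepsilon_1\le P^{-50}$. The hypotheses also give $\omega\le H\le P^2$ and $\alpha H\le1/2$. On $\mathcal S$ we have $|\tilde h_{i-1}|\le P$, and hence $|z_i|\le P|\theta^i|$.

#### A.1 The random events

Define the initial backward directions by $p_L=1$, $p_i=\Xi_{i+1}^\top p_{i+1}$ and $q_i=p_i/|p_i|$. Let $e=(0,\dots,0,1)$, and let $\xi_t$ be the sign of the sum of the labels in batch $t$.

**Lemma 1.** *With probability at least $1-\beta$, the following hold.*

* **(E1)** *$|\Xi_i|\le P$ for all $i$, and $|(I-q_1q_1^\top)\Xi_1|\ge1/P$.*
* **(E2)** *For $j\ge2$, every entry of $\Xi_j^\top q_j$ has absolute value at least $1/P$.*
* **(E3)** *$\|\Xi_{i+1}^\top\cdots\Xi_j^\top\|_{\rm op}\le P|p_i|/|p_j|$ for $1\le i\le j<L$.*
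* **(E4)** *$\sum_{s<t}\alpha\xi_s\langle\theta^j(s),q_je^\top\rangle/|\theta^j(s)|\le1$ for all $j$ and all $t\le T$.*

*Proof.* For $j<L$, the vector $q_j$ is uniform on the sphere and independent of $\Xi_1,\dots,\Xi_j$. A standard Gaussian has absolute value below $1/P$ with probability at most $1/P$. Together with Markov's inequality, this bounds the failure probability of (E1) and (E2) by $L(m+d)^2/P^2+(1+mL)/P$.

Let $w$ be a top right singular vector of the product in (E3). That inequality holds if $|\langle w,q_j\rangle|\ge1/P$, which fails with probability at most $\sqrt m/P$. A union bound shows that (E1)–(E3) fail with probability at most $\beta/2$.

Since $n$ is odd and the labels are balanced, $\xi_s$ is a fair sign independent of the past. No block vanishes, since $\alpha<1$. The sum in (E4) is therefore a martingale with increments bounded by $\alpha$. By the maximal Azuma inequality, it exceeds one by time $T$ with probability at most $e^{-1/(2\alpha^2T)}\le\beta/(2L)$. ∎

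The rest of the proof is deterministic on this event. Since $\tanh$ is odd, negating the incoming parameters and outgoing weights of a hidden unit preserves $f$ and commutes with the algorithm. After such sign changes we may assume
$$\Xi_j^\top q_j\ge1/P\quad(j\ge2),\qquad\text{and hence}\qquad q_i\ge P^{-2}\quad\text{for all } i. \tag{3}$$
Write $\bar\delta_i=\delta_i/(\varepsilon^{L-i}|p_i|)$.

**Lemma 2.** *Suppose $|W_j-\varepsilon\Xi_j|\le\varepsilon\nu$ for $j>i$ and $|h_j(x)|^2\le\nu$ for $i\le j<L$. Then $|\bar\delta_i(x)-q_i|\le P^{-6}$.*

*Proof.* For $j>i$, write $D_{j-1}W_j^\top/\varepsilon=\Xi_j^\top+E_j$. Then $\|E_j\|_{\rm op}\le2P\nu$. Telescoping gives
$$\frac{\delta_i}{\varepsilon^{L-i}}-p_i=\sum_{j>i}\Xi_{i+1}^\top\cdots\Xi_{j-1}^\top E_j\,|p_j|\,\bar\delta_j .$$
By (E3) and $|p_{j-1}|\ge|p_j|/P$, we get $|\bar\delta_i-q_i|\le2P^3\nu\sum_{j>i}|\bar\delta_j|$. Downward induction gives $|\bar\delta_j|\le2$, so the bound is at most $4LP^3\nu\le P^{-6}$. ∎

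#### A.2 Positive steps and switching times

Let $\mathcal A_0=\{y\tilde x:(x,y)\in\mathcal S\}$ and $R_0=R$. For $i\ge1$, let
$$\mathcal A_i=[\tanh2,1]^m\times\{\pm1\},\qquad R_i=\sqrt{m+1}.$$
All $a,a'\in\mathcal A_i$ satisfy $\gamma R_i^2\le\langle a,a'\rangle\le R_i^2$. For $i\ge1$ this holds even with $\gamma$ replaced by $1/4$, because $m\tanh^22-1\ge(m+1)/4$ when $m\ge2$.

The *margin* of row $k$ of layer $j$ is $\mu_{j,k}=\inf_{a\in\mathcal A_{j-1}}\langle\theta^j_k,a\rangle$. Set $T_0=0$ and define, allowing the value $\infty$,
$$S_j=\min\{t\ge T_{j-1}:|\theta^j(t)|\ge r\},\qquad T_j=\min\{t\ge S_j:\min_k\mu_{j,k}(t)\ge2\}.$$
For $j=L$, replace the threshold $2$ by $1/8$. Layer $j$ *switches on* at time $T_j$.

The run is *ordered up to time $t$* if the following hold for all $s\le t$.

* **(O1)** If $j\ge2$ and $s\le S_{j-1}$, then $|\theta^j(s)|\le\varepsilon P^2$ and $|W_j(s)-\varepsilon\Xi_j|\le\varepsilon\nu$.
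* **(O2)** If $s\le T_{j-1}$, then $|\theta^j(s)|\le\varepsilon_1$.

Call a step of layer $j$ *positive* if each row receives an increment $\sum_uc_ua_u$ with $c_u\ge0$ and $a_u\in\mathcal A_{j-1}$. The *mass* of this increment is $R_{j-1}\sum_uc_u$. Positive steps never decrease a margin.

Suppose that $|\theta^j(T_{j-1})|\le\varepsilon_1$ and that all steps of layer $j$ in $[T_{j-1},s)$ are positive. Let $\Delta$ be their sum, $\Lambda_j(s)$ the sum of their lengths, and $M_k$ the total mass received by row $k$. The inner product bounds give, for $a\in\mathcal A_{j-1}$,
$$\sqrt\gamma M_k\le|\Delta_k|\le M_k,\qquad R_{j-1}(\gamma M_k-\varepsilon_1)\le\langle\theta^j_k(s),a\rangle\le R_{j-1}(M_k+\varepsilon_1). \tag{4}$$
By Cauchy–Schwarz,
$$|\Delta|\le\Lambda_j(s)\le\sum_kM_k\le\omega|\Delta|. \tag{5}$$

The next lemma shows that the backward signals keep their signs, however saturated the lower layers become.

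**Lemma 3.** *Suppose the run is ordered up to time $t$. Then at every time $s\le t$, for all $j$ and all $(x,y)\in\mathcal S$:*

(a) *$\delta_j(x)>0$.*

(b) *If $s<S_j$, then $|\bar\delta_j(x)-q_j|\le P^{-6}$. If also $j\ge2$, then $W_j^\top\bar\delta_j(x)\ge\varepsilon/(2P)$.*

(c) *If $s\ge T_{j-1}$, then $y\tilde h_{j-1}(x)\in\mathcal A_{j-1}$. By (a) and (1), step $s$ of layer $j$ is then positive.*

*Proof.* If $s<S_j$, then $|\theta^j(s)|<r$ and every higher layer satisfies the bounds in (O1). Lemma 2 gives the first part of (b). By (3), the entries of $\bar\delta_j$ then lie in $[P^{-2}/2,\,2]$.

We prove the other claims by induction on $s$. The inclusion in (c) is immediate for $j=1$. If $j<L$ and $s\ge T_j$, the earlier positive steps have preserved $\mu_{j,k}\ge2$. So $y\tilde h_{j-1}\in\mathcal A_{j-1}$ implies $yz_j\ge2$, and hence $y\tilde h_j\in\mathcal A_j$. This proves the inclusion for all $j$.

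Suppose $S_j\le s$. At time $S_j$, the masses of the rows of layer $j$ are within a factor $4P^2$ of each other, and the largest is at least $r/(2\sqrt m)$. So every mass is at least $P^{-18}$. By (4), all margins are positive. For $j\ge2$, each weight in row $k$ is at least $M_k\tanh2/\sqrt{m+1}-\varepsilon_1>0$. Positive steps preserve both properties. Thus
$$\mu_{j,k}>0\ \text{ for all }k,\quad\text{and}\quad W_j>0\ \text{ if }j\ge2,\qquad\text{throughout }[S_j,s]. \tag{6}$$

Now let $j\ge2$. At times in $[S_{j-1},s)$ we have $yh_{j-1}>0$ by (6) and (c), and $\delta_j>0$ by induction. By (1), no entry of $W_j$ decreases at these times. With (O1), this gives $W_j(s)\ge\varepsilon\Xi_j-\varepsilon\nu$ entrywise. If $s<S_j$, then $\bar\delta_j>0$, and (3) gives
$$W_j^\top\bar\delta_j\ge\varepsilon\big(P^{-1}-P^{-5}-2\sqrt m\,\nu\big)\ge\varepsilon/(2P).$$
This completes (b).

Finally, $\delta_L=1$. If $\delta_j>0$, then $W_j^\top\delta_j>0$, by (b) when $s<S_j$ and by (6) otherwise. Hence $\delta_{j-1}>0$, which proves (a). ∎

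#### A.3 The time spent on each layer

**Lemma 4.** *Suppose the run is ordered up to time $t$ and $T_{j-1}\le t<T_j$. Then every step $s\in[T_{j-1},t]$ of layer $j$ has length $\alpha|\theta^j(s)|$. Moreover:*

(a) *If $t<S_j$, then $t+1-T_{j-1}\le8\log(1/\varepsilon)/(\alpha\gamma)$.*

(b) *If $t\ge S_j$, then $t+1-S_j\le80\,\omega\log P/\alpha$.*

*Proof.* We first show that $R_{L-1}|\theta^L(s)|<1$ for $s\le t$. This is clear if $s<S_L$. Otherwise $\mu_{L,1}(s)<1/8$, and (4) with $\gamma=1/4$ gives $R_{L-1}|\theta^L|\le1/2+5R_{L-1}\varepsilon_1<1$. Hence $|f|<1$ and all weights $\rho$ in (1) are positive. By Lemma 3, $G^j(s)\ne0$ on $[T_{j-1},t]$.

Next we show that $|\theta^j(s)|\le P^2$ on this interval, so that the cap is inactive. Only the case $j<L$ and $s\ge S_j$ remains. Some row $k^*$ has $\mu_{j,k^*}(s)<2$. By (4), $R_{j-1}M_{k^*}\le3/\gamma$, and $|z_{j,k^*}(x)|\le4/\gamma$ throughout $[T_{j-1},s]$.

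During that period, Lemma 3(b) and (O2) place the entries of $W_{j+1}^\top\bar\delta_{j+1}$ in $[\varepsilon/(2P),\,2\varepsilon_1]$. Their ratios are at most $1/\varepsilon\le e^P$. Once a row $k$ has $M_k\ge P/\gamma$, it has $yz_{j,k}\ge P-1$. Since $e^{-2|z|}\le\tanh'z\le4e^{-2|z|}$, every example then satisfies
$$\delta_{j,k}(x)/\delta_{j,k^*}(x)\le4e^{P-2(P-1)+8/\gamma}\le1.$$
From then on, row $k$ receives no more mass than row $k^*$. A single step gives a row mass at most $\alpha|\theta^j|/\sqrt\gamma$. Therefore
$$|\theta^j(s)|\le\varepsilon_1+\frac{\sqrt m\,(P+3)}{\gamma}+\alpha\omega\max_{s'<s}|\theta^j(s')|\le\frac{P^2}2+\frac12\max_{s'<s}|\theta^j(s')|.$$
Induction gives $|\theta^j(s)|\le P^2$, and the claim about step lengths follows.

(a) Each step has the form $\sum_uc_u\bar\delta_j(x_u)a_u^\top$ with $c_u\ge0$ and $|\bar\delta_j-q_j|\le P^{-6}$. Put $C=R_{j-1}\sum_uc_u$. The length of the step is at most $(1+P^{-6})C$. Projecting onto $q_j$ shows that it is at least $\sqrt\gamma\,C/2$.

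We claim that $|\theta^j(s)|\ge\varepsilon':=\varepsilon/(2P)$. For $j\ge2$ this follows from Lemma 3(b), since $|\bar\delta_j|\le\sqrt m$. For $j=1$, suppose $|\theta^1(s)|<\varepsilon'$. Then $\Lambda_1(s)\le\varepsilon P^2$ by (5). The component of each step orthogonal to $q_1$ has norm at most $P^{-6}C$, which is at most $P^{-5}$ times the length of the step. By (E1), $|(I-q_1q_1^\top)\theta^1(s)|\ge\varepsilon/P-\varepsilon P^{-3}\ge\varepsilon'$, a contradiction.

Fix $a\in\mathcal A_{j-1}$ and put $g=q_j^\top\theta^ja/R_{j-1}$. Then $|g|\le|\theta^j|<1$ on $[T_{j-1},t]$. Each step increases $g$ by at least $(1-P^{-6})\gamma C$. So, with $\lambda=\alpha\gamma/2$,
$$g(s+1)\ge g(s)+\lambda\max\{|g(s)|,\varepsilon'\}.$$
Such a sequence passes from $-1$ to $-\varepsilon'$ within $\lceil\log(1/\varepsilon')/\lambda\rceil$ steps. It then reaches $\varepsilon'$ within $\lceil2/\lambda\rceil$ steps, and $1$ within $\lceil2\log(1/\varepsilon')/\lambda\rceil$ more. The total is at most $4\log(1/\varepsilon)/\lambda$. Since $g(t)<1$, this proves (a).

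(b) We have $\Lambda_j(S_j)\ge r/2$. For $s\in[S_j,t]$, (5) gives $|\theta^j(s)|\ge\Lambda_j(s)/\omega-\varepsilon_1\ge\Lambda_j(s)/(2\omega)$. Each step therefore multiplies $\Lambda_j$ by at least $e^{\alpha/(4\omega)}$. But $\Lambda_j(t)\le\omega(P^2+\varepsilon_1)\le P^3$. Hence $t-S_j\le76\,\omega\log P/\alpha$, which proves (b). ∎

#### A.4 The upper layers remain small

**Lemma 5.** *The run is ordered up to time $T$.*

*Proof.* It is ordered at time $0$ by (E1). Suppose it is ordered up to time $t<T$.

To prove (O1), let $j\ge2$ and $t+1\le S_{j-1}$. At every time $s\le t$ we have $|\theta^{j-1}|<r$, $|h_{j-1}|\le Pr$, $|f|\le Pr$ and $|\bar\delta_j-q_j|\le P^{-6}$. Both losses satisfy $|\rho(z)/\rho(0)-1|\le|z|$ for $|z|<1$. By (1),
$$\Big|\frac{nG^j}{\rho(0)\,\varepsilon^{L-j}|p_j|}-\Big(\sum_uy_u\Big)q_je^\top\Big|\le2nP^{-6}\le P^{-5}.$$
The columns of the first matrix that correspond to $W_j$ have total norm at most $2nP|\theta^{j-1}|$. Since $|\sum_uy_u|\ge1$, the direction $U=G^j/|G^j|$ and its weight part $U_W$ satisfy
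$$|U-\xi_sq_je^\top|\le2P^{-5},\qquad|U_W|\le P^2|\theta^{j-1}(s)|. \tag{7}$$

A step increases $\log|\theta^j|$ by at most $\alpha\langle\theta^j,U\rangle/|\theta^j|+\alpha^2/2$. By (E4) and (7), the total increase is at most $1+2HP^{-5}+\alpha H/2\le2$. Thus $|\theta^j(t+1)|\le\varepsilon P^2$.

The second bound in (7) gives
$$|W_j(t+1)-\varepsilon\Xi_j|\le\varepsilon P^4\sum_{s\le t}\alpha|\theta^{j-1}(s)|.$$
The terms with $s<T_{j-2}$ sum to at most $H\varepsilon_1\le r$. By Lemma 4, any remaining terms sum to $\Lambda_{j-1}(t+1)$, which is at most $3\omega r$ by (5). The right side is therefore at most $\varepsilon P^5r=\varepsilon\nu$. This proves (O1).

To prove (O2), let $t+1\le T_{j-1}$. If $t+1\le S_{j-1}$, use (O1). Otherwise Lemma 4(b), applied to layer $j-1$, gives
$$|\theta^j(t+1)|\le\varepsilon P^2\exp\big(\alpha(t+1-S_{j-1})\big)\le\varepsilon P^{2+80\omega}=\varepsilon_1.\qquad∎$$

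*Proof of Theorem 1.* By Lemmas 4 and 5, each interval $[T_{j-1},T_j)$ contains at most $9\log(1/\varepsilon)/(\alpha\gamma)$ of the times $0,\dots,T$. The $L$ intervals together contain at most $0.9H/\alpha<T+1$ of them. Hence $T_L\le T$.

Conditions (O1) and (O2) are vacuous after $T_{L-1}$, so Lemma 3 holds for all time. For $t\ge T_L$ we get $yf_t(x)\ge\mu_{L,1}(t)\ge1/8$. A mini-batch with positive loss gives the last layer a positive step of length $\alpha\min\{|\theta^L|,\Gamma\}$. This increases $\mu_{L,1}$ by at least $R_{L-1}/4$ times that length, and so by at least $(\alpha/4)\min\{\mu_{L,1},\Gamma\}$. The stated bound follows by induction. ∎

### B. Proof of Theorem 2

Let $c=b_L$, and let $\phi$ collect all the other parameters. Let $\|\phi\|$ be the largest norm of a block of $\phi$. Constants in $O(\cdot)$ depend only on $K$, and operator norms are induced by $\|\cdot\|$. Put $J=e^{6K}$ and $C_K=225J^3$. We take $\varepsilon_K$ small enough that $r\le1/8$ and that the error terms below can be absorbed.

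Let $X(\phi)=\nabla_\phi f(0)$, which does not depend on $c$. Let $A$ be the linear map that exchanges the coordinates $W_L^\top$ and $b_{L-1}$ and sets all others to zero. Then $\Pi=A^2$ projects onto those coordinates. Put $V(\phi)=|\Pi X(\phi)|$.

**Step 1: estimates on the ball $\|\phi\|\le r$.** The forward and backward recursions give
$$|h_i(0)|\le2\|\phi\|,\qquad|h_i(x)-h_i(0)|\le Rr^i,\qquad|\delta_i(x)|\le\|\phi\|^{L-i}.$$
Changing one factor $D_j$ at a time gives $|\delta_i(x)-\delta_i(0)|\le r^{L-i}\sum_{j\ge i}2Rr^j\le4Rr^L$. Block $i$ of $\nabla f$ is $\delta_i\tilde h_{i-1}^\top$. Therefore
$$|f(0)-c|\le2r^2,\qquad|f(x)-f(0)|\le Rr^L,\qquad\|\nabla_\phi f(x)-X(\phi)\|\le2Rr^{L-1}. \tag{8}$$
We also have
$$\|X(\phi)\|\le2V(\phi)\le6\|\phi\|,\qquad DX(\phi)=A+O(r). \tag{9}$$
The first claim follows from $V^2=|h_{L-1}(0)|^2+|\delta_{L-1}(0)|^2$ and $|\delta_i|\le|\delta_{L-1}|$ for $i<L$.

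For the second, differentiate at $x=0$ in a direction with $\|\dot\phi\|\le1$. From $|\dot z_i|\le2+r|\dot z_{i-1}|$ we get $|\dot z_i|\le3$. Hence $D_i=I+O(r^2)$ and $\dot D_i=O(r)$. It follows that
$$\dot h_{L-1}=\dot b_{L-1}+O(r),\qquad\dot\delta_{L-1}=\dot W_L^\top+O(r).$$
The recursion $|\dot\delta_i|\le O(r^{L-i-1})+r|\dot\delta_{i+1}|$ gives $\dot\delta_i=O(r)$ for $i\le L-2$. Substituting into the derivative of $\delta_i\tilde h_{i-1}^\top$ proves (9).

**Step 2: a change of variables.** Let $\Phi_\tau$ be the flow of the vector field $X$. By (9) and Gronwall's inequality, for $|\tau|\le K$ and $\|\phi\|\le r/J$,
$$\|\Phi_\tau(\phi)\|\le J\|\phi\|,\qquad D\Phi_\tau(\phi)=e^{\tau A}+O(r). \tag{10}$$
Every flow also satisfies $X(\Phi_\tau(\phi))=D\Phi_\tau(\phi)X(\phi)$.

By (8), a scalar step has the form
$$c_{t+1}=c_t+\lambda_t,\qquad\phi_{t+1}=\phi_t+\lambda_tX(\phi_t)+w_t,$$
where $|\lambda_t|\le1$ and $\|w_t\|\le2Rr^{L-1}\kappa_t\bar\rho_t$. In particular, $\sum_{t<T}\|w_t\|\le2r^2$. Define
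$$\chi_t=\Phi_{-c_t}(\phi_t),\qquad\mathcal E_t=\|\chi_t\|+10V(\chi_t).$$
We prove by induction that $\mathcal E_t\le32J\varepsilon_0$. Initially $\mathcal E_0\le31J\varepsilon_0$.

The bound at time $t$ gives $\|\phi_t\|\le32J^2\varepsilon_0$. The point $\phi_{t+1}$ and all points $\phi_t+uX(\phi_t)$ with $|u|\le1$ then have norm at most $225J^2\varepsilon_0=r/J$. So (9) and (10) apply to every point used below.

**Step 3: the discrete step contracts $V$.** Drop the index $t$ and write $V=V(\chi)$. For $u$ between $0$ and $\lambda$, put
$$\phi_u=\phi+uX(\phi),\qquad\Psi(u)=\Phi_{-c-u}(\phi_u).$$
Then $\Psi(0)=\chi$. Using $X(\phi)=D\Phi_c(\chi)X(\chi)$, we obtain
$$\begin{aligned}\Psi'(u)&=D\Phi_{-c-u}(\phi_u)\,[X(\phi)-X(\phi_u)]\\&=-u\big(e^{-(c+u)A}+O(r)\big)\big(A+O(r)\big)\big(e^{cA}+O(r)\big)X(\chi)\\&=-u\big(e^{-uA}A+O(r)\big)X(\chi).\end{aligned}$$
Let $B=\int_0^\lambda ue^{-uA}\,du$. Integrating, and applying (9) once more, gives
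$$\Psi(\lambda)-\chi=-BAX(\chi)+O(r\lambda^2V),\qquad\Pi X(\Psi(\lambda))=(I-B)\Pi X(\chi)+O(r\lambda^2V).$$

On the range of $\Pi$, the map $A$ is symmetric with eigenvalues $\pm1$. The eigenvalues of $B$ there are $\lambda^2\int_0^1ue^{\mp\lambda u}du$, and they lie in $[\lambda^2/4,\lambda^2]$ because $|\lambda|\le1$. For small $r$, therefore,
$$\|\Psi(\lambda)\|\le\|\chi\|+2\lambda^2V,\qquad V(\Psi(\lambda))\le(1-\lambda^2/5)V.$$
Since $\chi_{t+1}=\Psi(\lambda)+O(\|w_t\|)$, we get $\mathcal E_{t+1}\le\mathcal E_t+O(\|w_t\|)$. Summing gives $\mathcal E_{t+1}\le31J\varepsilon_0+O(r^2)\le32J\varepsilon_0$, which closes the induction.

Thus $\|\phi_T\|\le r$, and (8) bounds $f_T(x)-f_T(0)$. The loss bound follows because $\ell$ is convex and 1-Lipschitz and the labels are balanced.

For the hinge loss, add $|c_t|\le3$ to the induction hypothesis. By (8), $|f_t(x)-c_t|<1$. If $c_t\ge2$, every positive example has $\rho=0$, so $\lambda_t\le0$. Symmetrically, $c_t\le-2$ gives $\lambda_t\ge0$. Since $|\lambda_t|\le1$, it follows that $|c_{t+1}|\le3$. ∎

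### C. Proof of Theorem 3

Let $\iota_i=\operatorname{sign}W_i(0)$ for $i\ge2$. Put $s_i=\prod_{j>i}\iota_j$ and $u(h)=\tilde h/|\tilde h|$. As long as $W_2,\dots,W_L$ keep their signs, NG is the recursion
$$\theta^i(t+1)=\theta^i(t)+\eta\,s_i\,y_t\,u\big(h_{i-1}(x_t)\big). \tag{11}$$
We study (11) for $\eta t\le H$ and show that it preserves these signs. It then coincides with NG.

Split each increment into its conditional mean, which we call the drift, and a martingale difference. Put $\nu=\gamma a/8$. By Doob's $L^2$ inequality, all $L$ martingales stay below $\nu$ in norm except with probability $L\eta H/\nu^2\le\beta$. We work on this event.

**The first layer.** Its drift is $\eta s_1v$, so
$$s_1yz_1(x)\ge|\tilde x|(\gamma\eta t-2\nu). \tag{12}$$
This is nonnegative from time $t_0=\lceil a/(4\eta)\rceil$ on, and $\eta t_0\le a/2$.

**The signs persist.** Suppose the signs are unchanged at some time $t\ge t_0$. Since $\sigma$ is increasing, induction on $i$ shows that $h_{i-1}$ is at least as large on every example with $y=s_{i-1}$ as on every example with $y=-s_{i-1}$. For $i\ge2$, the drift of $\iota_i\theta^i$ is
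$$\frac\eta2\Big(\mathbb E[u(h_{i-1})\mid y=s_{i-1}]-\mathbb E[u(h_{i-1})\mid y=-s_{i-1}]\Big).$$
Let $(l,1)$ be the range of $\sigma$, so $l\in\{0,-1\}$. The inner products of $u(h)$ with $(1,0)$, $(1,1)$ and $-(l,1)$ have derivatives
$$\frac{1}{(1+h^2)^{3/2}},\qquad\frac{1-h}{(1+h^2)^{3/2}},\qquad\frac{h-l}{(1+h^2)^{3/2}}. \tag{13}$$
These are nonnegative on $[l,1]$. So each of
$$\iota_iW_i,\qquad F_i^+=\iota_i(W_i+b_i),\qquad F_i^-=-\iota_i(lW_i+b_i)$$
has nonnegative drift. By induction on time, $\iota_iW_i\ge a-\eta t_0-\nu>0$ throughout.

**The layers saturate in turn.** Put $Z=\log(16H)$, and call layer $i$ *saturated* if $s_iyz_i\ge Z$ on $\mathcal S$. By (12), layer 1 is saturated from time $t_1=\lceil(Z+1)/(\gamma\eta)\rceil$ on.

Suppose layer $i-1$ is saturated from time $t_{i-1}$ on. Then $h_{i-1}$ is within $2e^{-Z}=1/(8H)$ of $1$ when $y=s_{i-1}$, and within the same distance of $l$ otherwise. The last two functions in (13) each have integral at least $1/8$ over $[1/4,3/4]$. So $F_i^\pm$ has drift at least $\eta/16$ from time $t_{i-1}$ on, and
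$$F_i^\pm(t)\ge\frac{\eta(t-t_{i-1})}{16}-\sqrt2\,(A+a/2+\nu)\ge\frac{\eta(t-t_{i-1})}{16}-3A.$$
Since $|W_i|\le A+H\le2H$, it follows that
$$s_iyz_i\ge\min\{F_i^+,F_i^-\}-\frac14\ge\frac{\eta(t-t_{i-1})}{16}-4A.$$
Layer $i$ is therefore saturated from time $t_i=t_{i-1}+\lceil16(4A+Z)/\eta\rceil$ on.

Finally, $\eta t_L\le65(L+1/\gamma)(A+Z)\le H/2$. Since $s_L=1$, saturation of layer $L$ is the claimed margin. ∎
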